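# Streaming Stochastic Multi-Armed Bandits with Unequal Arms: An $\ell_3$ Law for the Memory-Regret Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ye and Zhang gave upper and lower bounds, matching up to logarithmic factors, for $P$-pass streaming bandits in which any $m$ of the $n$ arms can be stored. Their bound treats all arms alike. We determine how far it can be improved by treating them differently.

First, let the storable sets form an arbitrary downward-closed family, and let $\kappa$ be the least value of $\sum_i\Pr[i\notin S]^3$ over random storable sets $S$. When an adversary reorders the passes, every algorithm has regret $\Omega\big(\sqrt{nT}+\kappa^{\frac{2^P-1}{2^{P+1}-1}}T^{\frac{2^P}{2^{P+1}-1}}\big)$. We match this up to an absolute constant for every family with two general-purpose slots. The known bound is the case $\kappa=(n-m)^3/n^2$.

Second, let the guarantee depend on which arm is best. We describe the achievable guarantees up to constants and two slots of memory. In the original model, dividing the regret by $\lambda$ on favoured arms costs a factor $\Theta(\lambda^{1/(2^{P+1}-2)})$ on the others.

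## 1 Introduction

In a stochastic multi-armed bandit (MAB), each arm $i\in[n]$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$. A player pulls arms $A_1,\dots,A_T$ and pays the regret $\mathbb E\sum_t\Delta_{A_t}$, where $\Delta_i=\max_j\mu_j-\mu_i$. With free access to the arms and $T\ge n\ge2$, the minimax regret is $\Theta(\sqrt{nT})$ [ACFS02, AB09].

In the streaming version, the arms go past the player $P$ times and only stored arms can be pulled. Put
$$\alpha=\frac{2^P}{2^{P+1}-1},\qquad \eta=\frac1{2^{P+1}-2}.$$
Agarwal, Khanna and Patil [AKP22] found the exponent $\alpha$ of $T$ for small memory. For a memory of $2\le m<n$ arms, He, Ye and Zhang [HYZ24] obtained, up to logarithmic factors, the rate
$$R_0=(n-m)^{3(1-\alpha)}\,n^{-2(1-\alpha)}\,T^{\alpha}.\tag{1}$$
When $m$ is close to $n$, their algorithm gains by exposing only a uniformly random handful of arms to eviction.

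However, uniform eviction reflects two symmetries: all arms take the same space, and all arms deserve the same guarantee. The first fails when the arms are models of different sizes, or live on different devices. The second fails when some arms are favourites. It is then unclear which arms should bear the risk of eviction, and how much can be saved over (1).

In this paper we answer both questions with one convex program. Its minimizer tells the algorithm how to evict, and its dual solution gives the hard instances.

### 1.1 Main results

Throughout, $T\ge n\ge 2$ and $P\ge1$ are arbitrary, and all hidden constants are absolute. By default the adversary is *adaptive*: it orders each pass after seeing the earlier ones. An *oblivious* adversary fixes all orders in advance.

A *memory constraint* is a nonempty family $\mathcal F$ of subsets of $[n]$ that is closed under taking subsets. The stored set must always belong to $\mathcal F$. An *eviction vector* of $\mathcal F$ is a vector $q_i=\Pr[i\notin S]$, where $S$ is a random member of $\mathcal F$. Define
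$$\kappa(\mathcal F)=\min\Big\{\sum_i q_i^3:\ q\text{ is an eviction vector of }\mathcal F\Big\}.$$
We say that $\mathcal F$ *has two free slots* if $\mathcal F=\{S\cup X:S\in\mathcal G,\ |X|\le2\}$ for some constraint $\mathcal G$. This is the analogue of assuming $m\ge2$.

**Theorem 1.** *For every constraint $\mathcal F$, the minimax regret is*
$$\Omega\big(\sqrt{nT}+\kappa(\mathcal F)^{1-\alpha}T^\alpha\big).$$
*A matching upper bound holds in each of the following cases:*

- *(a) $\mathcal F$ has two free slots;*
- *(b) $\mathcal F$ is a matroid in which all pairs are independent;*
- *(c) $\kappa(\mathcal F)\le1/20$.*

*The lower bound also holds against oblivious adversaries if $P=1$ or $\kappa(\mathcal F)\ge256\log^2(8P)$.*

For the constraint $|S|\le m$ we have $\kappa=n\cdot\big(\frac{n-m}{n}\big)^3$, which explains the exponents in (1). If the arms form groups, and the $n_j$ arms of group $j$ share $2\le m_j\le n_j$ slots, then $\kappa=\sum_j(n_j-m_j)^3/n_j^2$. When sizes differ, arms should be evicted with probability proportional to the square root of their size.

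**Corollary 2.** *Let the arms have sizes $s_i$ whose sum exceeds the capacity by $D>0$. Put $\bar s_i=\min\{s_i,D\}$ and $\Sigma=\sum_i\bar s_i^{3/2}$. If $4D\max_i\sqrt{\bar s_i}\le\Sigma$, the minimax regret is $\Theta\big(\sqrt{nT}+(D^3/\Sigma^2)^{1-\alpha}T^\alpha\big)$.*

Theorem 1 comes from a finer pair of results. A *profile* $r\in\mathbb R_{>0}^n$ is *achievable* if a single algorithm has regret at most $r_i$ whenever arm $i$ is optimal. It is *admissible* if
$$r_{\min}:=\min_i r_i\ \ge\ \max\Big\{n,\ \sum_j T/r_j\Big\}.$$
For $r_{\min}\ge\max\{n,\sqrt T\}$, this is, up to constants, Lattimore's condition for achievability with unlimited memory [Lat15]. Let
$$\Psi(r)=\sqrt T\,(T/r_{\min})^{\eta},\qquad \mathcal F^-=\{S:\ S\cup\{a,b\}\in\mathcal F\text{ for all }a,b\in[n]\}.$$

**Theorem 3.** *Let $r$ be admissible and $\gamma\ge1$. If an eviction vector $q$ of $\mathcal F^-$ satisfies $\sum_iq_i^3/r_i^2\le\gamma^2/\Psi(r)^2$, then $O(\gamma)\cdot r$ is achievable under $\mathcal F$.*

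The lower bound is stated in dual form. A *cover* of $\mathcal F$ is a vector $w\ge0$ with $\sum_{i\notin S}w_i\ge1$ for all $S\in\mathcal F$.

**Theorem 4.** *If $r$ is admissible and achievable under $\mathcal F$, then every cover $w$ of $\mathcal F$ satisfies*
$$\sum_i w_i^{3/2}r_i\ \ge\ \Psi(r)/8000.$$
*If $P=1$ or $\|w\|_2\le 1/(16\log(8P))$, it is enough that $r$ be achievable against oblivious adversaries.*

By duality (Lemma 6), the condition $\min_q\sum_iq_i^3/r_i^2=O(\Psi(r)^{-2})$ is therefore necessary over $\mathcal F$ and sufficient over $\mathcal F^-$. In the model of [HYZ24] it takes an explicit form.

**Corollary 5.** *Let the constraint be $|S|\le m$ with $2\le m<n$. Let $r$ be admissible with average $\bar r$.*

- *If $r$ is achievable, then $\bar r=\Omega\big(R_0(R_0/r_{\min})^\eta\big)$. An oblivious adversary suffices if $P=1$ or $n-m\ge16\sqrt n\log(8P)$.*
- *If $\bar r\ge R_0(R_0/r_{\min})^\eta$ and $(n-m+2)\max_ir_i\le n\bar r$, then $O(1)\cdot r$ is achievable.*

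So, among admissible profiles, (1) cannot be beaten even on average over the identity of the best arm. It can be beaten on chosen arms. Take $1\le\lambda\le R_0/\sqrt{nT}$ and up to $\min\{m-2,n/2\}$ favourites. Regret $O(R_0/\lambda)$ on the favourites is achievable together with $O(R_0\lambda^\eta)$ on the rest. This price is necessary even for one favourite.

With one, two and three passes, the price is $\lambda^{1/2}$, $\lambda^{1/6}$ and $\lambda^{1/14}$. With unlimited memory, improving the minimax rate by $\lambda$ on one arm costs a full factor $\lambda$ [Lat15].

**Table 1: Comparison with earlier results.**

| | Memory | Guarantee | Bounds |
|---|---|---|---|
| [Wan23] | $\log^*n\lesssim m\le n/20$, $P=1$ | uniform | $\Theta(n^{1/3}T^{2/3})$ |
| [AKP22] | $m\lesssim n/P^2$ | uniform | $\Omega(4^{-P}T^\alpha)$, $O(T^\alpha\sqrt{nP\log T})$ |
| [HYZ24] | $2\le m<n$ | uniform | $\tilde\Theta(R_0)$ for large $T$ |
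| [Lat15] | unlimited | per arm | tight up to constants |
| this work | any $\mathcal F$ with two free slots | uniform | $\Theta(\sqrt{nT}+\kappa^{1-\alpha}T^\alpha)$ |
| this work | any $\mathcal F$ | per arm | tight up to constants and two slots |

### 1.2 Overview of our algorithms and techniques

A heuristic calculation explains the cube. Suppose that arm $i$ is exposed to eviction with probability $q_i$, and is then tested with $\ell_i$ samples. If it is the best arm, the expected loss in the best retained mean is about $q_i/\sqrt{\ell_i}$. A loss of $\epsilon$ therefore needs $\ell_i=q_i^2/\epsilon^2$. The test takes place only with probability $q_i$, so the pass lasts about $\sum_iq_i^3/\epsilon^2$ rounds.

To realize this plan, we need to select a good arm using two slots when every arm has its own accuracy. A union bound would cost logarithms, and a coarsely tested arm might displace a finely tested one. Our tournament keeps a bank of $B$ unspent samples and spends half of it on each replacement. The gap of the current arm plus $2/\sqrt B$ is then a supermartingale. This fact controls both the final gap and the regret.

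For the lower bound, a cover guarantees that a unit of weight is missing from memory at the end of each pass. We plant on arm $i$ a bias proportional to $w_i^{-1/2}$. A pull then buys the same amount of weighted information whichever arm it is spent on.

**Comparison with the lower bound in [HYZ24].** We follow that paper in comparing fair coins with instances that have one biased arm, and in bounding the passes one after another. Two steps differ.

First, their likelihood ratios are bounded pointwise on a concentration event, which loses a power of $\log(nP)$. We use an inequality that is linear in the probabilities and in the sample counts, so it can be summed against any cover.

Second, they move the biased arm to the end of a pass and compute the likelihood ratio from the rewards. Our player sees labels, so the move is itself an observation. We hide it by randomizing the order of the fair instance. This is the source of the conditions on oblivious adversaries, and we claim no oblivious lower bound outside them.

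### 1.3 Related work

Regret with bounded arm memory was studied in [LSPY18, MPK21, AKP22, Wan23, LZWL23]. The lower bound stated in [LZWL23] has an additional factor $P^\alpha$, which for unbounded $P$ is incompatible with the upper bound in Theorem 1. Further work treats best arm retention [CHZ24], gap-dependent regret [YZZ25] and sliding windows [BWWZ26]. All of these measure memory by the number of arms.

A stored "king" that accumulates a sampling budget is an idea of [AW20]. Challenges of increasing length appear there and in [FOP20, JHTX21]. Those algorithms use one accuracy for all arms and do not control regret.

Tracking the expected gap across passes, and converting a low-regret algorithm into a selection rule, are taken from [HYZ24]. Splitting the probability space by a missed deadline follows [GHRZ19]. The relation between covers and eviction vectors is a case of blocking duality for the $p$-modulus [ACFP19], with $p=3/2$.

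### 1.4 Organization of the paper

Section 2 fixes the model and the tools. Section 3 analyzes the tournament, and Section 4 proves Theorem 3. Section 5 proves Theorem 4. Section 6 derives Theorem 1 and the corollaries.

## 2 Preliminaries

Logarithms are natural, and $w(X)=\sum_{i\in X}w_i$. Every admissible profile satisfies
$$r_{\min}\ge\sqrt T,\qquad\sum_i r_i^{-2}\le 1/T.\tag{2}$$

### 2.1 The streaming model

The player knows $n,T,P$ and $\mathcal F$, which we assume contains all singletons. Each pass presents every arm once, with its label. The player reads the presented arm into memory or skips it. The player may drop stored arms at any time and may pull only stored arms. Only pulls consume rounds. A pass ends when its last arm has been read or skipped.

The reward distributions are fixed before the game. An adaptive adversary chooses the order of a pass when the previous pass ends, knowing the history and the stored set. By averaging, a guarantee against adversaries of either type extends to randomized adversaries of that type.

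Our lower bounds allow the player to remember the whole history. Our algorithm keeps a random set that it has drawn and a few counters, but no reward statistics of dropped arms.

### 2.2 Eviction vectors and covers

**Lemma 6.** *Suppose $[n]\notin\mathcal F$. Let $q$ minimize $\sum_iq_i^3/r_i^2$ over the eviction vectors of $\mathcal F$, with value $K$. Then the minimum of $\sum_iw_i^{3/2}r_i$ over covers is $K^{-1/2}$, and it is attained at $w_i=q_i^2/(Kr_i^2)$.*

*Proof.* The eviction vectors form the convex hull of the indicators of the sets $[n]\setminus S$ with $S\in\mathcal F$. In particular $K>0$. The displayed $w$ is proportional to the gradient at $q$, so optimality gives $w([n]\setminus S)\ge\langle w,q\rangle=1$. Thus $w$ is a cover, and its value is $K^{-1/2}$. For any cover $w'$, Hölder's inequality gives $1\le\langle w',q\rangle\le(\sum_i w_i'^{3/2}r_i)^{2/3}K^{1/3}$. ∎

The next lemma is proved in Appendix A.

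**Lemma 7.** *In cases (a), (b) and (c) of Theorem 1, $\mathcal F^-$ is nonempty and $\kappa(\mathcal F^-)\le1000\,\kappa(\mathcal F)$.*

### 2.3 Inequalities and a black box

Let $Z_u$ be the partial sums of i.i.d. variables in $[-1,1]$ with mean $d$. For $s\ge0$,
$$\Pr[\pm(Z_N-Nd)\ge Ns]\le e^{-Ns^2/2},\qquad \Pr[\exists u: Z_u\le-s]\le e^{-2ds}\ \text{ if }d\ge0.\tag{3}$$
The first bound is Hoeffding's inequality. The second holds because $e^{-2dZ_u}$ is a supermartingale, by Hoeffding's lemma.

For probability measures $\mathbf P,\mathbf P'$ and an event $E$, the Donsker–Varadhan inequality applied to $\mathbf 1_E$ gives
$$\mathbf P(E)\le \mathrm{KL}(\mathbf P\|\mathbf P')+\log\big(1+(e-1)\mathbf P'(E)\big)\le \mathrm{KL}(\mathbf P\|\mathbf P')+2\mathbf P'(E).\tag{4}$$

**Proposition 8** ([Lat15], unbalanced MOSS). *Consider $L$ rounds with free access to a set of arms. Let $\rho_i\in(0,L]$ satisfy $\rho_i\ge\sum_{j\ne i}L/\rho_j$ for all $i$. Then one algorithm guarantees $L\mu_i-\mathbb E\sum_t\mu_{A_t}\le252\rho_i$ for every arm $i$, optimal or not.*

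## 3 Upper Bound Analysis for Two Slots

This section builds the subroutine that occupies the two spare slots. It receives an initial king $k_0$ and a fixed sequence of challengers. Challenger $j$ has a budget $\ell_j>0$, and the collection of budgets is known in advance. Gaps are always measured against the best of all $n$ arms.

### 3.1 The algorithm

**Overview of the algorithm.** A challenger must pass a series of tests against the king. The tests get longer while their margins shrink, so a challenger rarely fails late. Failed challenges are therefore cheap, and the bank pays for the successful ones.

**The description of the algorithm.** For a challenger with budget $\ell$ and for $h\ge0$, set
$$N_h=\lceil16^h\ell\rceil,\qquad b_h=8\cdot2^{-h}/\sqrt\ell .$$
*Test $h$* pulls the challenger and the king in pairs, using fresh samples. It tracks the sum $Z$ of the reward differences, challenger minus king. It fails as soon as $Z\le-N_hb_h$. Otherwise it stops after $N_h$ pairs, and passes exactly when $Z\ge N_hb_h$.

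> **Algorithm 1: Tournament**
> 1. Ignore all challengers with budget below $1$. Set the bank $B$ to the sum of the other budgets.
> 2. For each remaining challenger, with budget $\ell$:
>    - Set $B\leftarrow B+\ell$, and let $H$ be the least integer with $16^H\ell\ge B$.
>    - Run tests $0,1,\dots,H$, stopping at the first failure.
>    - If all tests pass, *crown* the challenger as king and set $B\leftarrow B/2$.
> 3. Return the king.

### 3.2 The analysis

In the next two lemmas we condition on the past before one challenge. Let $d$ be the challenger's mean minus the king's mean. Let $B>\ell\ge1$ be the bank after the deposit, $M$ the number of pairs pulled, and $\mathcal C$ the event of crowning.

**Lemma 9.** *The following hold.*

1. *$\mathbb E[M\mathbf 1_{\mathcal C^c}]=O(\ell)$, and $M\le48B$ always.*
2. *$-d\,\mathbb E M\le O(\sqrt\ell)$.*
3. *$d\Pr[\mathcal C^c]\le12/\sqrt\ell$.*

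*Proof.* We have $N_hb_h\ge8^{h+1}\sqrt\ell$ and $N_hb_h^2\ge64\cdot4^h$. By (3),
$$\Pr[\text{test }h\text{ passes}]\le e^{-N_h(b_h-d)^2/2}\quad\text{if }d\le b_h,\tag{5}$$
$$\Pr[\text{test }h\text{ fails}]\le e^{-2dN_hb_h}+e^{-N_h(d-b_h)^2/2}\le2e^{-dN_hb_h/12}\quad\text{if }d\ge\tfrac32b_h.\tag{6}$$

Let $f_h$ be the probability that the challenge ends by failing test $h$. For $h\ge1$ this requires passing test $h-1$. Either $d\ge\frac32b_h$, and (6) applies to test $h$, or $d<\frac34b_{h-1}$, and (5) applies to test $h-1$. In both cases $f_h\le e^{-4^h/2}$.

Tests $0,\dots,h$ use at most $3\cdot16^h\ell$ pairs. Since $\sum_h16^hf_h=O(1)$ and $16^H\ell<16B$, item 1 follows.

By Wald's identity, $d\,\mathbb EM$ is the expected sum of all observed differences. A passed test contributes a positive sum. A failed test $h$ contributes at least $-N_hb_h-1\ge-17\cdot8^h\sqrt\ell$. Summing against $f_h$ gives item 2.

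Item 3 is trivial unless $d>12/\sqrt\ell=\frac32b_0$. In that case (6) and $e^{-y}\le1/y$ give $\Pr[\mathcal C^c]\le\sum_h24/(8^{h+1}d\sqrt\ell)\le4/(d\sqrt\ell)$. ∎

Let $k_j$ and $B_j$ be the king and the bank after challenge $j$.

**Lemma 10.** *The sequence $G_j=\Delta_{k_j}+2/\sqrt{B_j}$ is a nonnegative supermartingale.*

*Proof.* Put $y=B/\ell>1$ and $z=1-d\sqrt B$. The deposit lowers $G$ by
$$\frac2{\sqrt{B-\ell}}-\frac2{\sqrt B}\ge\frac{1}{y\sqrt B}.$$
A crowning then changes $G$ by $2(\sqrt2-1)/\sqrt B-d\le z/\sqrt B$. So it suffices to show that $z\Pr[\mathcal C]\le1/y$ when $z>0$.

From $16^H<16y$ we get $b_H\sqrt B\ge4y^{1/4}$, and hence $(b_H-d)\sqrt B\ge3y^{1/4}+z$. Since $N_H\ge B$, inequality (5) gives
$$z\Pr[\mathcal C]\le ze^{-z^2/2}\,e^{-4\sqrt y}\le1/y.\qquad∎$$

**Proposition 11.** *Let $\Lambda=\sum_j\ell_j$.*

1. *If challenger $j$ is an optimal arm, the returned arm has expected gap at most $15/\sqrt{\ell_j}$.*
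2. *The regret of Algorithm 1 is $O\big(\Lambda\Delta_{k_0}+\sum_j\sqrt{\ell_j}\big)$.*

*Proof.* Item 1 is trivial for budgets below $1$, and such budgets only enlarge the bound in item 2. So assume that there is at least one challenger and that all budgets are at least $1$.

If challenger $j$ is optimal, then $\Delta_{k_j}$ is $0$ after a crowning and $d$ otherwise. Also $B_j\ge\ell_j/2$. Lemma 9(3) gives $\mathbb EG_j\le15/\sqrt{\ell_j}$, and Lemma 10 carries this bound to the end.

For item 2, a pair in challenge $j$ costs $2\Delta_{k_{j-1}}-d$. Let $\mathcal C_j$ be the event that challenger $j$ is crowned. By Lemma 9, the regret is $O\big(\sum_j\sqrt{\ell_j}+\mathbb EU+\mathbb EV\big)$, where
$$U=\sum_j\ell_j\Delta_{k_{j-1}},\qquad V=\sum_j\mathbf 1_{\mathcal C_j}(B_{j-1}+\ell_j)\Delta_{k_{j-1}}.$$
Lemma 10 gives $\mathbb EU\le\Lambda G_0$.

When a king is deposed, the bank equals its value at the start of that reign plus the deposits made during the reign. Therefore
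$$V\le\Lambda\Delta_{k_0}+U+\sum_j\mathbf 1_{\mathcal C_j}B_jG_j .$$
Let $W_j=B_j+\sum_{j'>j}\ell_{j'}$. Then $W_0=2\Lambda$ and $W_{j-1}-W_j=\mathbf 1_{\mathcal C_j}B_j$. Since $W_{j-1}$ is known before challenge $j$, Lemma 10 gives
$$\mathbb E[(W_{j-1}-W_j)G_j]\le\mathbb E[W_{j-1}G_{j-1}]-\mathbb E[W_jG_j].$$
These terms telescope to at most $2\Lambda G_0$, so $\mathbb EV\le4\Lambda G_0$. Finally, $\Lambda G_0=\Lambda\Delta_{k_0}+2\sqrt\Lambda$ and $\sqrt\Lambda\le\sum_j\sqrt{\ell_j}$. ∎

## 4 Upper Bound Analysis for General Constraints

We now prove Theorem 3. Replacing $r$ by $\gamma r$ preserves admissibility and does not increase $\Psi$, so we may assume $\gamma=1$.

### 4.1 The algorithm

**Overview of the algorithm.** Each pass draws a random set of arms to be stored without a test. All other arms enter the tournament. Between passes, a bandit algorithm on the stored arms chooses the next initial king.

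**The description of the algorithm.** Let $K=\sum_iq_i^3/r_i^2$. Set $t_{P+1}=T$ and, for $p\in[P]$,
$$t_p=4^{P-p-1}Kt_{p+1}^2,\qquad \ell_{p,i}=\big(2^{P-p-1}q_it_{p+1}/r_i\big)^2 .$$
By induction, $t_p=4^{p-P-1}(KT)^{2^{P+1-p}-1}T$. We have $KT\le1$ by (2), and $(KT)^{2^P-1}\le r_{\min}/T$ by hypothesis. With admissibility, this yields
$$t_1\le r_{\min},\qquad t_{p+1}\le4^{p-P}T,\qquad \sum_iq_i\ell_{p,i}=t_p,\qquad\sum_iq_i\sqrt{\ell_{p,i}}\le2^{p-P}r_{\min}.\tag{7}$$

The subroutine $\mathrm{FindBest}(S,k,L)$ is a weighted version of the one in [HYZ24]. If $L=0$, it returns $k$. Otherwise it sets
$$\rho_k=2r_{\min}\sqrt{L/T},\qquad \rho_i=2r_i\sqrt{L/T}\quad(i\in S\setminus\{k\}).$$
It runs Proposition 8 for $L$ rounds on the arms with $\rho_i\le L$, or pulls $k$ throughout if there are none. It returns the arm pulled in a uniformly random round.

Admissibility gives $\sum_iL/\rho_i\le r_{\min}\sqrt{L/T}$, so the proposition applies. The regret relative to any $i\in S\cup\{k\}$ is thus at most $252\rho_i$. For $\rho_i>L$ this bound is trivial.

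> **Algorithm 2: Multi-pass algorithm under $\mathcal F$**
>
> Let $\mathrm{king}_0$ be the first arm of the stream. For $p=1,\dots,P$:
> 1. Drop all arms except $\mathrm{king}_{p-1}$. Independently draw $S_p\in\mathcal F^-$ with $\Pr[i\notin S_p]=q_i$.
> 2. During pass $p$, store and keep the arms of $S_p$. Run Algorithm 1 with initial king $\mathrm{king}_{p-1}$ on the arms $i\notin S_p$, with budgets $\ell_{p,i}$. Call its output $\mathrm{win}_p$.
> 3. Set $\mathrm{king}_p\leftarrow\mathrm{FindBest}(S_p,\mathrm{win}_p,\lfloor t_{p+1}\rfloor)$.

The memory holds part of $S_p$, a king and a challenger, so it always belongs to $\mathcal F$. The full procedure makes at least $T$ pulls. We stop it at round $T$, which can only lower the regret.

### 4.2 The analysis

Fix an optimal arm $i^*$ and write $r^*=r_{i^*}$.

**Lemma 12.** *Both the regret of step 3 in iteration $p$ and the quantity $t_{p+1}\mathbb E\Delta_{\mathrm{king}_p}$ are $O(2^{p-P}r^*)$.*

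*Proof.* Let $g=\mathbf 1[i^*\notin S_p]\,\Delta_{\mathrm{win}_p}$. If $q_{i^*}=0$ then $g=0$. Otherwise Proposition 11(1) gives
$$t_{p+1}\mathbb Eg\le\frac{15\,t_{p+1}q_{i^*}}{\sqrt{\ell_{p,i^*}}}=30\cdot2^{p-P}r^*.$$
Let $L=\lfloor t_{p+1}\rfloor$. Compare FindBest with $i^*$ if $i^*\in S_p$, and with $\mathrm{win}_p$ otherwise. Its regret is at most $L\,\mathbb Eg+504r^*\sqrt{L/T}$, which is $O(2^{p-P}r^*)$ by (7).

This regret equals $L\,\mathbb E\Delta_{\mathrm{king}_p}$, which proves the second claim when $t_{p+1}\ge1$. Otherwise $t_{p+1}\le\sqrt{t_{p+1}}\le2^{p-P}r^*$, by (7) and (2). ∎

*Proof of Theorem 3.* The set $S_p$ is independent of $\mathrm{king}_{p-1}$. By Proposition 11(2) and (7), the tournament in pass $p$ has regret
$$O\big(t_p\,\mathbb E\Delta_{\mathrm{king}_{p-1}}+2^{p-P}r_{\min}\big).$$
This is $O(r_{\min})$ for $p=1$, and $O(2^{p-P}r^*)$ for $p>1$ by Lemma 12. Adding step 3 and summing over $p$ gives $O(r^*)$. ∎

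## 5 Lower Bound Analysis

Fix an algorithm that achieves an admissible profile $r$, and fix a cover $w$. Let $\sigma=\sum_iw_i^{3/2}r_i$, and suppose for contradiction that $\sigma<\Psi(r)/8000$.

**Overview of the proof.** We run the algorithm on fair coins and give each pass a deadline. The first deadline must usually be met, because the last arm might be excellent. A player who meets one deadline cannot have ruled out a small bias on the missing arms, and so must usually meet the next one. Continuing in this way, the game would end before round $T$.

**Additional notations and terminologies.** Since $\emptyset\in\mathcal F$, Hölder's inequality and (2) give $1\le w([n])\le\sigma^{2/3}T^{-1/3}$. Thus $\sigma^2\ge T$. Set
$$x=\frac{T}{(8000\sigma)^2},\qquad a_p=200\cdot2^{P-p},\qquad t_p=8^{P+1-p}\,x^{2^{P+1-p}-1}\,T .$$
These deadlines replace the $t_p$ of Section 4. We have $(r_{\min}/T)^{1/(2^P-1)}<x\le8000^{-2}$. Using $8000^2=8\cdot200^3$, we obtain
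$$t_{P+1}=T,\qquad t_1\ge8r_{\min}\ge8n,\qquad t_p\le\frac{t_{p+1}}2,\qquad t_p=\frac{t_{p+1}^2}{\sigma^2a_p^3}.\tag{8}$$

Section 5.2 specifies a random ordering rule $O$, and variants $O_{p,i}$ for $p\in[P]$ and $i\in[n]$. It also specifies a stopping time in each pass, called *checkpoint $p$*, and a set $J_p$ of arms determined at that time.

Let $\tau_p$ be the number of pulls before checkpoint $p$. Checkpoint $P+1$, and any checkpoint that is never reached, is placed at the end of the game, with $\tau_p=T$ and $J_p=\emptyset$. The constructions will have three properties.

- **(R1)** The first pass ends with an arm $i_0$ satisfying $r_{i_0}=r_{\min}$, and checkpoint 1 is the end of that pass.
- **(R2)** The rules $O$ and $O_{p,i}$ generate the first $p$ passes in the same way.
- **(R3)** Under $O_{p,i}$, if $i\in J_p$, then arm $i$ cannot be pulled between checkpoints $p$ and $p+1$.

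Write $\Pr_0$ and $\mathbb E_0$ for the game with rule $O$ and all arms $\mathrm{Ber}(1/2)$. Define
$$E_p=\{\tau_p<t_p,\ \tau_{p+1}\ge t_{p+1}\}.$$
Let $u_{p,i}$ be the probability of $E_p\cap\{i\in J_p\}$ with fair arms and rule $O_{p,i}$.

### 5.1 Change of measure

**Lemma 13.** *For every $p\in[P]$, we have $\sum_iw_iu_{p,i}\le9/a_p$.*

*Proof.* Write $a=a_p$. The arms with $w_i<16/(at_p)$ contribute at most $16n/(at_p)\le2/a$.

For any other arm $i$, put $\epsilon_i=(at_pw_i)^{-1/2}\le1/4$. Consider the game with rule $O_{p,i}$ in which arm $i$ is $\mathrm{Ber}(1/2+\epsilon_i)$ and the rest are fair. Let $v_i$ be the probability of $E=E_p\cap\{i\in J_p\}$ in this game.

On $E$, at least $t_{p+1}/2$ pulls avoid the optimal arm, by (R3) and (8). Hence $r_i\ge v_i\epsilon_it_{p+1}/2$. Summing over these arms and using (8),
$$\sum_iw_iv_i\le\frac{2\sqrt{at_p}}{t_{p+1}}\sum_iw_i^{3/2}r_i\le\frac2a .$$

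Call a pull *early* if it precedes checkpoint $p$ and takes place in a round $t\le t_p$. Whether a pull is early is known before it is made. Let $T_i$ count the early pulls of arm $i$, so that $\sum_iT_i\le t_p$.

Under rule $O_{p,i}$, let $\mathbf P$ be the law of the fair game. Let $\mathbf P'$ be the law in which only the early pulls of arm $i$ are biased by $\epsilon_i$. The event $E$ is determined by the history up to checkpoint $p+1$. On $E$, every pull of arm $i$ in that history is early. Therefore $\mathbf P'(E)=v_i$.

By the chain rule and (R2),
$$\mathrm{KL}(\mathbf P\|\mathbf P')=-\tfrac12\log(1-4\epsilon_i^2)\,\mathbb E_0T_i\le3\epsilon_i^2\,\mathbb E_0T_i .$$
Now (4) and $w_i\epsilon_i^2=1/(at_p)$ give
$$w_iu_{p,i}\le\frac{3\,\mathbb E_0T_i}{at_p}+2w_iv_i .$$
These terms sum to at most $3/a+4/a$. Adding the light arms completes the proof. ∎

### 5.2 Analysis for each pass

**Lemma 14.** *There are adaptive rules satisfying (R1)–(R3) for which $\Pr_0[E_p]\le9/a_p$ for all $p$. If $P=1$, they are oblivious.*

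*Proof.* Fix any first pass that ends with $i_0$. Checkpoint $p$ is the end of pass $p$, and $J_p$ is the set of arms not stored at that moment. Since $w$ is a cover, $w(J_p)\ge1$.

For $p<P$, rule $O$ picks $I_p\in J_p$ with probability proportional to $w$. Pass $p+1$ presents the other arms in increasing order, followed by $I_p$. Rule $O_{p,i}$ differs only in setting $I_p=i$ whenever $i\in J_p$. Let $O_{P,i}=O$. Properties (R1)–(R3) are immediate.

For $p<P$, condition on a history up to checkpoint $p$ with $i\in J_p$. Rule $O$ picks $i$ with probability $w_i/w(J_p)\le w_i$, and then continues exactly as $O_{p,i}$ does. Thus
$$\Pr\nolimits_0[E_p]=\sum_i\Pr\nolimits_0[E_p,\ I_p=i]\le\sum_iw_iu_{p,i}.$$
For $p=P$, the same bound follows from $\mathbf 1_{E_P}\le w(J_P)\mathbf 1_{E_P}$. Apply Lemma 13. ∎

An oblivious adversary cannot see which arms are missing. It delays a random set instead, chosen to have little weight but to contain many missing arms.

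**Lemma 15.** *If $\theta:=1/\|w\|_2\ge16\log(8P)$, there are oblivious rules satisfying (R1)–(R3) for which $\Pr_0[E_p]\le\frac1{4P}+\frac{36}{a_p}$ for all $p$.*

*Proof.* Keep the same first pass and put $X_1=\emptyset$. For $p\ge2$, let $X_p$ contain each arm $i$ independently with probability $\theta w_i\le1$. Pass $p$ presents the arms outside $X_p$ and then those in $X_p$, each group in increasing order. We add $X_p$ to the history when pass $p$ begins.

Checkpoint $p$ is the first moment of pass $p$ at which all arms outside $X_p$ have been read or skipped. Let $J_p$ consist of the arms that are neither stored at that moment nor in $X_p$. Then $w(J_p)\ge1-w(X_p)$.

For $p<P$, rule $O_{p,i}$ adds $i$ to $X_{p+1}$. Let $O_{P,i}=O$. An arm of $J_p$ has already gone by in pass $p$. If it lies in $X_{p+1}$, it does not return before checkpoint $p+1$. So (R1)–(R3) hold.

The variable $\theta w(X_p)$ is a sum of independent terms in $[0,1]$, with mean at most $\theta^2\|w\|_2^2=1$. Its exponential moment is at most $e^{e-1}$, so
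$$\Pr\nolimits_0[w(X_p)>1/2]\le e^{2-\theta/2}\le e^{-\theta/16}\le\tfrac1{8P}.$$

Let $p<P$, and condition on a history that reaches checkpoint $p$ with $w(X_p)\le1/2$. Then $|J_p\cap X_{p+1}|$ is a sum of independent indicators with mean at least $\theta/2$. By the Chernoff bound, it is below $\theta/4$ with probability at most $e^{-\theta/16}$. Hence
$$\Pr\nolimits_0[E_p]\le\frac1{4P}+\frac4\theta\sum_i\Pr\nolimits_0[E_p,\ i\in J_p\cap X_{p+1}]=\frac1{4P}+4\sum_iw_iu_{p,i}.$$
The equality holds because $O$ conditioned on $i\in X_{p+1}$ is $O_{p,i}$.

For $p=P$, we have $w(J_P)\ge1/2$ on $E_P$ unless $w(X_P)>1/2$. So $\Pr_0[E_P]\le\frac1{8P}+2\sum_iw_iu_{P,i}$. Apply Lemma 13. ∎

### 5.3 Regret lower bound

*Proof of Theorem 4.* Use the rules of Lemma 14 or Lemma 15. Change the fair instance by giving arm $i_0$ mean $1$. By (R1), this leaves the law of $\tau_1$ unchanged, and each of the first $\tau_1$ pulls now costs $1/2$. Therefore $\mathbb E_0\tau_1\le2r_{\min}$, and (8) gives
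$$\Pr\nolimits_0[\tau_1\ge t_1]\le1/4.\tag{9}$$
Since $\tau_{P+1}=T=t_{P+1}$, either $\tau_1\ge t_1$ or some $E_p$ occurs. Consequently
$$1\le\frac14+\sum_{p=1}^P\Big(\frac1{4P}+\frac{36}{a_p}\Big)\le\frac12+\frac{72}{200}<1,$$
a contradiction. ∎

## 6 The Minimax Regret and the Corollaries

For $\kappa\ge0$, write $R_\kappa=\kappa^{1-\alpha}T^\alpha$. Since $(1-\alpha)(1+\eta)=\frac12$ and $\alpha(1+\eta)=\frac12+\eta$,
$$\sqrt\kappa\,\Psi(r)=R_\kappa\,(R_\kappa/r_{\min})^\eta.\tag{10}$$
A constant profile with value $\rho\ge\sqrt{nT}$ is admissible.

*Proof of Theorem 1.* Let an algorithm have worst-case regret $R$, and put $\rho=\max\{R,\sqrt{nT}\}$. The classical bound $R=\Omega(\sqrt{nT})$ [ACFS02] gives $R=\Omega(\rho)$.

If $\kappa=\kappa(\mathcal F)>0$, Lemma 6 provides the cover $w_i=q_i^2/\kappa$, with $\sum_iw_i^{3/2}=\kappa^{-1/2}$. Theorem 4 and (10) then give $\rho\ge R_\kappa/8000$. This cover has $\|w\|_2^2=\sum_iq_i^4/\kappa^2\le1/\kappa$, which yields the claim for oblivious adversaries.

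For the upper bound, let $\kappa'=\kappa(\mathcal F^-)$ and take $\rho=\max\{\sqrt{nT},R_{\kappa'}\}$. By (10), $\kappa'/\rho^2\le\Psi^{-2}$. So Theorem 3 gives regret
$$O\big(\sqrt{nT}+\kappa(\mathcal F^-)^{1-\alpha}T^\alpha\big).\tag{11}$$
Lemma 7 finishes the proof. ∎

*Proof of Corollary 2.* A set $S$ is feasible exactly when $\bar s([n]\setminus S)\ge D$. So $\bar s/D$ is a cover, and Lemma 6 gives $\kappa(\mathcal F)\ge D^3/\Sigma^2$.

Conversely, the point $y_i=4D\sqrt{\bar s_i}/\Sigma$ lies in the polytope $\{y\in[0,1]^n:\langle y,\bar s\rangle=4D\}$. Every vertex of this polytope has at most one fractional coordinate. Write $y$ as the mean of a random vertex, and let $J$ be the set of coordinates equal to $1$.

Then $\bar s(J)\ge3D$, and deleting two arms from $J$ leaves weight at least $D$. So $[n]\setminus J\in\mathcal F^-$. Hence $\kappa(\mathcal F^-)\le\sum_iy_i^3=64D^3/\Sigma^2$, and (11) applies. ∎

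*Proof of Corollary 5.* Here $\kappa=(n-m)^3/n^2$ and $R_\kappa=R_0$. The cover $w_i=1/(n-m)$ has $\sum_iw_i^{3/2}r_i=\bar r/\sqrt\kappa$ and $\|w\|_2=\sqrt n/(n-m)$. The first item follows from Theorem 4 and (10).

For the second item, let $q_i=(n-m+2)r_i/(n\bar r)$. This vector lies in $[0,1]^n$ and has integer sum $n-m+2$. It is therefore the eviction vector of a random set of size $m-2$, and such sets belong to $\mathcal F^-$. By (10), $\sum_iq_i^3/r_i^2\le27\kappa/\bar r^2\le27/\Psi(r)^2$. Apply Theorem 3. ∎

**Remark.** The upper bound in Theorem 1 needs some hypothesis, even when all pairs fit. For $n\ge3$, let $\mathcal F$ consist of all subsets of $[n-1]$ and all sets of size at most two. Then $\kappa\le1$. Take $P=1$, a constant profile and $i_0=n$.

Skipping arm $n$ costs $T/2$ when its mean is $1$, so (9) remains true if the event of skipping is added. If arm $n$ is read, at most two arms are stored at the checkpoint. The proof of Theorem 4 then goes through with $w_i=1/(n-2)$. The regret is thus $\Omega(n^{1/3}T^{2/3})$, rather than $O(\sqrt{nT}+T^{2/3})$.

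## A Proof of Lemma 7

Let $S$ be a random member of $\mathcal F$ whose eviction vector $q$ attains $\kappa=\kappa(\mathcal F)$.

**Case (c).** Take five independent copies $J_1,\dots,J_5$ of $[n]\setminus S$. The probability that some arm lies in three of them is at most $\binom53\sum_iq_i^3\le1/2$. Condition on there being no such arm.

Any two arms then meet at most four copies, so some $J_s$ avoids both. Hence $[n]\setminus\bigcup_sJ_s\in\mathcal F^-$. Its eviction vector is at most $10q$, which gives $\kappa(\mathcal F^-)\le1000\kappa$.

**Case (a).** By case (c), we may assume $\kappa>1/20$. Deleting at most two arms from $S$ gives a member of $\mathcal G\subseteq\mathcal F^-$. The new eviction vector is $q+e$, where $e\in[0,1]^n$ and $\sum_ie_i\le2$. Thus $\kappa(\mathcal F^-)\le4(\kappa+2)\le164\kappa$.

**Case (b).** We use two standard facts [Sch03, Chapters 40 and 42].

- A vector $y\ge0$ is the marginal vector of a random independent set of a matroid exactly when $y(X)\le\operatorname{rk}(X)$ for all $X$.
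- The unions of three independent sets of a matroid $\mathcal N$ form a matroid with rank function $X\mapsto\min_{Y\subseteq X}\big(|X\setminus Y|+3\operatorname{rk}_{\mathcal N}(Y)\big)$.

By minimality, $S$ is almost surely a base. Let $A=\{i:q_i>1/3\}$ and $U=[n]\setminus A$.

An exchange argument, as in [Fuj80], shows that $S\cap A$ almost surely spans $A$. Otherwise some base in the support can exchange an element $j\in U$ for an element $i\in A$. Moving a little probability to the new base lowers $q_i$ and raises $q_j<q_i$ by the same amount. This lowers the sum of cubes, a contradiction.

It follows that $U\setminus S$ is a base of $\mathcal N$, the dual of the contraction $\mathcal F/A$. So $q(Y)\le\operatorname{rk}_{\mathcal N}(Y)$ for all $Y\subseteq U$, with equality at $U$.

Since $3q\le1$ on $U$, the two facts show that $3q|_U$ is the marginal vector of a random union $J$ of three independent sets of $\mathcal N$. Its expected size is $3\operatorname{rk}_{\mathcal N}(U)$, the largest possible. Hence $J$ is almost surely a disjoint union of three bases $J_1,J_2,J_3$ of $\mathcal N$.

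Given arms $a,b$, choose $J_s$ avoiding both. The set $U\setminus J_s$ is independent in $\mathcal F/A$, and $\{a,b\}\cap A$ is independent in $\mathcal F$. Their union is therefore independent in $\mathcal F$, and it contains $(U\setminus J)\cup\{a,b\}$. So $U\setminus J\in\mathcal F^-$. Its eviction vector is at most $3q$, which gives $\kappa(\mathcal F^-)\le27\kappa$. ∎
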